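# An asymptotically least favorable reference distribution for the population Gap statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gap statistic judges a clustering against a reference distribution that has only one cluster. We ask which log-concave distribution with a given covariance shows the most spurious clustering. We prove that, in any dimension, clusters whose probabilities have entropy $H$ explain a variance of at most $(1+\varepsilon)TH+C_\varepsilon\sum_j\lambda_je^{-T/\lambda_j}$. Here the $\lambda_j$ are the covariance eigenvalues, $T>0$ is arbitrary, and the leading constant 1 is optimal. It follows that whenever the uniform principal component box understates the worst case by an unbounded factor, independent *exponential* variables along the same axes attain it asymptotically. This holds when clusters are counted by their entropy, and for ordinary $k$-means in $p$ dimensions when $\log k/\log p\to\infty$. For other $k$ it holds within a factor of 2. All results concern population quantities.

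## 1 Introduction

A clustering algorithm will divide any dataset into groups, and the division will explain part of the variance. Before reading this as evidence of real groups, one needs to know how much variance can be explained when there are none.

Tibshirani, Walther & Hastie (2001) built the Gap statistic on this comparison. They modeled a single cluster by a log-concave distribution and looked for the least favorable one, whose $k$-means error falls fastest. On the line they showed that it is the uniform distribution. In higher dimensions they showed that only a degenerate distribution could be least favorable, so the reference must adapt to the shape of the data. Their practical proposal was a uniform box aligned with the principal components. This leaves open the multivariate problem behind their method: *once the principal components are fixed, which log-concave distribution is least favorable?*

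We answer this question to first order, in the regime where the uniform box is off by more than a constant factor. The axes of the box are right, but its marginals should be exponential. For identity covariance and $p/\log k\to\infty$, clusters of entropy $\log k$ explain at most $2\log k$ under the uniform box. The maximum over log-concave distributions is asymptotic to $\log k\cdot\log(p/\log k)$, and the exponential box attains it.

Section 2 gives the basic inequality, and Section 3 applies it to the choice of reference, including the version for ordinary $k$-means. Related work is described in Section 4 and limitations in Section 5. The proofs, in Section 6, use results on log-concave measures from several 2026 preprints, which we state there.

## 2 The variance explained by spurious clusters

Let $X$ be log-concave in $\mathbf R^p$, with covariance $\Sigma$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. A *label* is a random variable $Y$ with finitely many values, jointly distributed with $X$. It may come from any clustering method, hard or randomized. With $\pi_y=P(Y=y)$, set

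$$B(X;Y)=E\,|E[X\mid Y]-EX|^2,\qquad H(Y)=-\sum_y\pi_y\log\pi_y .$$

So $B(X;Y)$ is the between cluster variance and $e^{H(Y)}$ is the effective number of clusters. For $T>0$ define

$$\Delta_\Sigma(T)=\sum_j\lambda_je^{-T/\lambda_j}.$$

**Theorem 1** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that for every $p$, every log-concave $X$ in $\mathbf R^p$, every label $Y$ and every $T>0$,*

$$B(X;Y)\le(1+\varepsilon)\,T\,H(Y)+C_\varepsilon\,\Delta_\Sigma(T).\tag{1}$$

To see where the two terms come from, cut a standard exponential variable at a large value $T$. The cut explains a variance of about $T^2e^{-T}$ and has entropy about $Te^{-T}$, while $\Delta_\Sigma(T)=e^{-T}$. Hence $1+\varepsilon$ cannot be replaced by any number below 1. A cut far out in an exponential tail is an efficient use of entropy, and in high dimensions there are many tails to cut. The theorem says that, to first order, no log-concave dependence among the features allows anything better.

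By applying (1) to independent copies of $X$ and using Shannon's source coding theorem, one can replace $H(Y)$ by the mutual information between $X$ and $Y$. Thus (1) also bounds the distortion-rate function of every log-concave source.

## 3 The reference distribution

Let $B_X(k)$ be the supremum of $B(X;Y)$ over labels with at most $k$ values. The population $k$-means error is then $\mathrm{MSE}_X(k)=\operatorname{tr}\Sigma-B_X(k)$. Let $\bar B_X(k)\ge B_X(k)$ be the supremum over labels with $H(Y)\le\log k$, which corresponds to entropy-constrained $k$-means (Chou et al. 1989). For a reference $X^*$ with covariance $\Sigma$, the population gap is

$$g(k)=\log\frac{\operatorname{tr}\Sigma-B_{X^*}(k)}{\operatorname{tr}\Sigma-B_X(k)}.$$

A least favorable reference is therefore one that maximizes $B_{X^*}(k)$.

We compare two references. Both have independent centered coordinates along the principal axes, with variances $\lambda_j$. In the *uniform box* $U$ the coordinates are uniform. In the *exponential box* $Z$ they are $\sqrt{\lambda_j}(E_j-1)$, with $E_j$ standard exponential.

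For $k=2$ the uniform box is exactly least favorable. Indeed, projecting on the line through the two cluster means and using the univariate theorem of Tibshirani et al. (2001) gives $B_X(2)\le\frac34\lambda_1=B_U(2)$. To describe larger $k$, put $\lambda_n=0$ for $n>p$ and

$$S_k=\sum_{n\le\log_2k}\lambda_n,\qquad \Phi_k=\log k\cdot\max_{n>\log_2k}\ \lambda_n\log\frac{n}{\log k}.$$

**Theorem 2** *Let $p,k\ge2$ and $\varepsilon>0$. Take suprema over all log-concave $X$ with covariance $\Sigma$, and let $r=\max\{1,\lfloor\log k/\log p\rfloor\}$. Then, with $C_\varepsilon$ depending only on $\varepsilon$,*

$$\tfrac34S_k\le B_U(k)\le\bar B_U(k)\le4S_k,\tag{2}$$

$$\Phi_k-2S_k\le\bar B_Z(k)\le\sup_X\bar B_X(k)\le(1+\varepsilon)\Phi_k+C_\varepsilon S_k,\tag{3}$$

$$\sup_XB_X(k)\le(1+\varepsilon)(1+1/r)\,B_Z(k)+C_\varepsilon S_k.\tag{4}$$

By (2), the error terms have the size of the variance explained under the uniform box. So along any sequence of problems $(p,k,\Sigma)$,

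$$\frac{\sup_X\bar B_X(k)}{\bar B_U(k)}\to\infty\quad\text{implies}\quad\frac{\sup_X\bar B_X(k)}{\bar B_Z(k)}\to1.$$

The same is true of $B$ if $\log k/\log p\to\infty$. Without that condition the upper limit of the second ratio is at most 2. Splitting the leading coordinates of $Z$ at their means gives $B_Z(k)\ge S_k/2$. Hence the exponential box is within a universal factor of the worst case for all $p$, $k$ and $\Sigma$. The uniform box is not:

**Corollary 1** *Let $\Sigma=I$, $k\ge2$ and $p/\log k\to\infty$. Then*

$$\sup_X\bar B_X(k)\sim\bar B_Z(k)\sim\log k\cdot\log\frac p{\log k},\qquad\text{while}\quad\bar B_U(k)\le2\log k.$$

*The same holds for $B$ if in addition $\log k/\log p\to\infty$, or if $k=p^s$ for a fixed integer $s\ge1$.*

The new reference is as easy to simulate as the old one: draw centered exponentials, scale them by the principal standard deviations, and rotate to the original coordinates.

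## 4 Other approaches

Liu et al. (2008) test for clusters against a Gaussian reference with estimated eigenvalues. The proof of the upper bound in (2) applies to the Gaussian too, so as a stand-in for all log-concave distributions it has the same weakness as the uniform box.

Marsiglietti & Kostina (2018) bound the rate-distortion function of log-concave vectors through their differential entropy. The slicing theorem (Klartag & Lehec 2025) determines that entropy within $O(p)$. A preprint of OpenAI (2026), which we do not use, states that exponential products minimize it. Such estimates are informative when $\log k$ is at least of order $p$. Our results are sharp at the opposite end, where $\log k=o(p)$.

The closest earlier result is the comparison of Eldan & Lehec (2014). Combined with the third moment bound of Letwin (2026), it says that the mean of any gauge of an isotropic log-concave vector is at most $C\sqrt{\log p}$ times its Gaussian mean (Bizeul 2026, Theorem 1.2). This gives $B_X(k)\le C\log k\log p$ when $\Sigma=I$. Theorem 1 identifies the correct logarithm, covers every spectrum, and has leading constant 1. The last point takes most of the work. It is also what singles out a reference distribution, since a bound with an unspecified constant cannot distinguish the exponential box from other distributions with exponential tails.

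## 5 Discussion

The exponential box is least favorable only to first order, and we do not claim that it makes $g(k)\le0$ for every $k$. The constants $C_\varepsilon$ from our proof are too large for numerical calibration. We have also matched variances, whereas the usual Gap procedure matches sample ranges, and we have not studied the effect of estimating $\Sigma$.

For ordinary $k$-means, the factor $1+1/r$ in (4) comes from rounding a number of blocks to an integer. We do not know whether it can always be removed. The case $\Sigma=I$, $k\approx p^{3/2}$ would be a natural one to settle.

## 6 Proofs

We observe $X$ in Gaussian noise and follow the posterior as the noise decreases. Section 6.2 shows that, on the scale $T=1$, the posterior covariance has few large eigenvalues until time $1/2$. Section 6.3 deduces that the posterior mean is nearly unrelated to the label until time 1, and this yields the constant in (1).

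### 6.1 Tools

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\xi\|=(E|\xi|^2)^{1/2}$. Relative entropy is $D(\cdot\mid\cdot)$ and quadratic Wasserstein distance is $\mathcal W$. A density $e^{-V}$ is *$\eta$-strongly log-concave* if $V-\eta|x|^2/2$ is convex. The letter $C$ denotes universal constants, and subscripts show dependence on parameters. We take $X$ centered and nondegenerate, with law $\mu$. In Sections 6.1 and 6.2, $k$ is a tensor index.

If $Ee^{\langle w,\xi\rangle}\le e^{v|w|^2/2}$ for all $w$, then every label satisfies

$$\|E[\xi\mid Y]\|^2\le2vH(Y).\tag{5}$$

This follows by optimizing over $w$ in $\pi_y\exp\langle w,E[\xi\mid Y=y]\rangle\le Ee^{\langle w,\xi\rangle}$.

*Moments.* We use the Kannan–Lovász–Simonovits inequality, proved by Bizeul et al. (2026), Song & Zhang (2026) and Balasubramanian & Kasiviswanathan (2026). For log-concave $X$ and locally Lipschitz $h$,

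$$\operatorname{Var}h(X)\le C\,E\langle\Sigma\nabla h(X),\nabla h(X)\rangle.\tag{6}$$

Let $\xi$ be log-concave and isotropic, that is, centered with identity covariance. Put $\tau_{ijk}=E\xi_i\xi_j\xi_k$ and $\tau_k=(\tau_{ijk})_{ij}$. Letwin (2026, Theorem 1.2 and the proof of Theorem 1.1) shows that for symmetric matrices $Q$ and vectors $w$,

$$\operatorname{Var}\langle Q\xi,\xi\rangle\le8|Q|^2,\qquad\Big|\sum_kw_k\tau_k\Big|^2\le8|w|^2.\tag{7}$$

We need two further bounds. If $\kappa$ is the fourth cumulant tensor of $\xi$, then for every index $c$ and every square matrix $F$,

$$\sum_{jkl}\kappa_{cjkl}^2\le C,\qquad\sum_k|\operatorname{tr}(\tau_kF\tau_kF)|\le4|F|^2.\tag{8}$$

For the first, let $\Gamma$ be a symmetric 3-tensor and $h(x)=\Gamma(x,x,x)-3\sum_j\Gamma(x,e_j,e_j)$. Then $\sum\kappa_{cjkl}\Gamma_{jkl}=\operatorname{Cov}(\xi_c,h(\xi))$, and $\operatorname{Var}h(\xi)\le C|\Gamma|^2$ by (6) and (7).

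For the second, use the moment measure representation $\xi=\nabla\psi$ under the density $e^{-\psi}$, with $\psi$ convex. For regular laws, $E\nabla^2\psi=I$ and $\tau_k=2E[\xi_k(\nabla^2\psi-I)]$ (Chen & Klartag 2026, Lemma 3.7). Also $E\operatorname{tr}(Q\nabla^2\psi\,Q\nabla^2\psi)\le2|Q|^2$ (Letwin 2026, Theorem 2.5). For $Q\succeq0$, Bessel's inequality gives

$$\sum_k\operatorname{tr}(\tau_kQ\tau_kQ)\le4E|Q^{1/2}(\nabla^2\psi-I)Q^{1/2}|^2\le4|Q|^2.$$

The approximation in Section 3 of Chen & Klartag (2026) removes the regularity assumption. For symmetric $Q$, the modulus of the left side is at most its value at $(Q^2)^{1/2}$. So the bilinear form $\sum_k\operatorname{tr}(\tau_kQ\tau_kQ')$ has norm at most 4 on symmetric matrices. Finally, the singular value decomposition and Cauchy–Schwarz give $|\operatorname{tr}(\tau_kF\tau_kF)|\le\operatorname{tr}(\tau_kQ\tau_kQ')$ with $Q=(FF^T)^{1/2}$ and $Q'=(F^TF)^{1/2}$. This proves (8).

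*Transport.* Let $\rho$ and $\nu$ have finite second moments and finite entropy relative to $\mu$. Suppose $d\rho/d\mu$ is smooth and positive, with finite Fisher information. If $\Psi$ is the Brenier map from $\rho$ to $\nu$ and $J$ is its Jacobian, then (Otto & Villani 2000, Cordero-Erausquin 2002)

$$D(\nu\mid\mu)\ge D(\rho\mid\mu)+\int\Big\langle\nabla\log\frac{d\rho}{d\mu},\Psi-x\Big\rangle d\rho+\int\operatorname{tr}(J-I-\log J)\,d\rho.\tag{9}$$

*Localization.* We use the stochastic localization of Eldan (2013), in the form reviewed by Klartag & Lehec (2026). Let $\theta_t=tX+W_t$, where $W$ is an independent Brownian motion. Given $\theta_t=\theta$, the law of $X$ is

$$\mu_{t,\theta}(dx)=\exp\{\langle\theta,x\rangle-t|x|^2/2-\Lambda_t(\theta)\}\,\mu(dx).$$

The first four $\theta$-derivatives of $\Lambda_t$ are its mean $a$, covariance $A$, and third and fourth cumulants $M$ and $K$. A subscript $t$ means evaluation at $(t,\theta_t)$. We have $A\preceq I/t$, and also $A\preceq I/\eta$ if $\mu$ is $\eta$-strongly log-concave. For fixed $t>0$ all derivatives of $A$ are bounded in $\theta$.

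The process $\hat W_t=\theta_t-\int_0^ta_s\,ds$ is a Brownian motion, and $a_t=\int_0^tA_s\,d\hat W_s$ converges to $X$. We work in an eigenbasis of $A_t$, with eigenvalues $\alpha_i$, and write $h[\alpha,\alpha']$ for a divided difference. For smooth increasing $f$, the Itô drift of $\operatorname{tr}f(A_t)$ is at most

$$\mathcal D=\frac12\sum_{ijk}M_{ijk}^2\,f'[\alpha_i,\alpha_j].$$

Here $M_{ijk}^2=\alpha_i\alpha_j\alpha_k\tau_{ijk}^2$, where $\tau$ now belongs to the standardized posterior. The posterior is log-concave, so (7) and (8) apply to it.

### 6.2 The posterior covariance

Bounding traces of functions of $A_t$ follows Guan (2024). A pointwise bound on $\mathcal D$ uses the constant 8 in (7), which is too large for us. An integration by parts lets us use the constant 4 in (8).

**Lemma 1** *Let $t,b>0$, let $\phi$ be smooth with compact support in $(0,\infty)$, and put $\chi_i=2b/(b+\alpha_i)$. Then at time $t$,*

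$$\frac12E\sum_{ijk}M_{ijk}^2\chi_i\chi_j\chi_k\,(\phi^2)[\alpha_i,\alpha_j]\le2b^{3/2}\|\phi(A)\|\,\|\nabla\phi(A)\|+C(b^2+b^{3/2}t^{-1/2})\|\phi(A)\|^2,$$

*where $|\nabla\phi(A)|^2=\sum_{ijk}M_{ijk}^2\,\phi[\alpha_i,\alpha_j]^2$ is the squared gradient in $\theta$.*

**Proof:** Rescale so that $b=1$, and abbreviate $\phi(A)$ to $\phi$. Let $\chi=2(I+A)^{-1}$. Then

$$\alpha_i\chi_i^2\le1,\qquad\alpha_i\chi_i\le2,\qquad\chi_i\le2,\qquad\partial_l\chi=-\tfrac12\chi M_l\chi.$$

Let $\tilde M$ be $M$ with $\chi$ applied to each of its three indices, and put $v_k=\tilde M_k\phi$. By symmetry in $i$ and $j$, the left side of the lemma equals $E\sum_k\langle\partial_k\phi,v_k\rangle$.

The density $e^{-V_t}$ of $\theta_t$ has $\nabla^2V_t=I/t-A\preceq I/t$. Put $\nabla^*v=\sum_k(v_k\,\partial_kV_t-\partial_kv_k)$. Integration by parts bounds the left side by $\|\phi\|\,\|\nabla^*v\|$. The Bochner identity, applied to each matrix entry, gives

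$$\|\nabla^*v\|^2\le t^{-1}E\sum_k|v_k|^2+E\sum_{kl}\langle\partial_lv_k,\partial_kv_l\rangle.\tag{10}$$

By (7), $\sum_k|v_k|^2\le8|\phi|^2$. The last sum in (10) is $\sum_{jc}\operatorname{tr}[(N^{jc}+R^{jc})^2]$, where

$$N^{jc}=\tilde M_jF^c,\qquad F^c_{il}=(\partial_l\phi)_{ic},\qquad R^{jc}_{kl}=(\partial_l\tilde M)_{kjc}\,\phi(\alpha_c).$$

The tensor $\tilde M$ is $\tau$ with a diagonal contraction applied to each index. So (8) gives

$$\sum_{jc}\operatorname{tr}[(N^{jc})^2]\le4\sum_c|F^c|^2=4|\nabla\phi|^2.$$

For the other terms, multiply the $(k,l)$ entries of $N^{jc}$ and $R^{jc}$ by $(\chi_l/\chi_k)^{1/2}$. This is a conjugation, so traces of products do not change. After it, (7) gives $\sum_{jc}|N^{jc}|^2\le C|\nabla\phi|^2$. Also

$$(\partial_l\tilde M)_{kjc}=\chi_k\chi_j\chi_c\Big\{K_{kjcl}-\frac12\sum_i\chi_i\big(M_{kil}M_{ijc}+M_{jil}M_{kic}+M_{cil}M_{kji}\big)\Big\}.$$

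Express this in terms of $\tau$ and $\kappa$. After the conjugation, each free index carries a weight at most $\sqrt2$, and the summed index a weight at most 2. For fixed $c$, apply (8) to the first term and (7) twice to each product. This gives $\sum_{jc}|R^{jc}|^2\le C|\phi|^2$.

The last sum in (10) is therefore at most $(2|\nabla\phi|+C|\phi|)^2$. Hence $\|\nabla^*v\|\le2\|\nabla\phi\|+C(1+t^{-1/2})\|\phi\|$. □

**Lemma 2** *For $f(\alpha)=\alpha e^{-u/\alpha}$ and all $u,t,\varepsilon>0$,*

$$\mathcal D\le12u^2\sum_ie^{-u/\alpha_i}+12u\,\Delta_{A_t}(u),\tag{11}$$

$$E\mathcal D\le(2+\varepsilon)u^2E\sum_ie^{-u/\alpha_i}+C_\varepsilon(u+1/t)\,E\Delta_{A_t}(u).\tag{12}$$

**Proof:** Rescale so that $u=1$, and take $\varepsilon$ small. The function $h=f'=(1+1/\alpha)e^{-1/\alpha}$ increases to 1 and satisfies $h=\alpha^2(1+\alpha)h'$. For a triple of indices, assume by symmetry that $\alpha_i\ge\alpha_j$, and set

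$$P_0=\alpha_i\alpha_j\alpha_k\,h[\alpha_i,\alpha_j],\qquad\alpha_*=\max(\alpha_i,\alpha_k).$$

Then $\mathcal D=\frac12\sum\tau_{ijk}^2P_0$. As a function of $1/\alpha$, $h$ has derivative at most $h$ in modulus. Therefore

$$P_0=\alpha_k\frac{h(\alpha_i)-h(\alpha_j)}{1/\alpha_j-1/\alpha_i}\le\alpha_kh(\alpha_i)\min\Big\{1,\frac1{1/\alpha_j-1/\alpha_i}\Big\}.\tag{13}$$

By (7), every nonnegative function $q$ satisfies

$$\sum_{ijk}\tau_{ijk}^2\,q(\alpha_*)\le24\sum_iq(\alpha_i).\tag{14}$$

Since $P_0\le\alpha_*h(\alpha_*)$, we obtain (11).

For (12), choose a smooth $\omega$ supported in $[-\varepsilon,\varepsilon]$ with $\int\omega^2=1$. Put $\phi_b(\alpha)=\sqrt{h(\alpha)}\,\omega(\log(\alpha/b))$ and

$$P_1=\alpha_i\alpha_j\alpha_k\int_0^1\chi_i\chi_j\chi_k\,(\phi_b^2)[\alpha_i,\alpha_j]\,\frac{db}b,\qquad P_2=\alpha_i\alpha_j\alpha_k\int_0^1b^2\phi_b[\alpha_i,\alpha_j]^2\,\frac{db}b.$$

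Apply Lemma 1 to $\phi_b$, use $2b^{3/2}xy\le bx^2+b^2y^2$, and integrate over $b$. On the support of $\phi_b$ we have $\alpha\le2$ and $b\le e^\varepsilon\alpha$, so

$$E\sum\tau_{ijk}^2\Big(\frac{P_1}2-P_2\Big)\le E\sum_ie^{-1/\alpha_i}\Big(e^\varepsilon+C\alpha_i+C\sqrt{\alpha_i/t}\Big).\tag{15}$$

We claim that every triple satisfies

$$\Big(\frac14-C\varepsilon\Big)P_0\le\frac{P_1}2-P_2+(\varepsilon+C_\varepsilon\alpha_*)e^{-1/\alpha_*}.\tag{16}$$

Together with (14), (15) and $\sqrt{\alpha/t}\le\varepsilon+\alpha/(\varepsilon t)$, this gives (12) after renaming $\varepsilon$.

To prove (16), differentiate in $\alpha$:

$$(\phi_b^2)'=h'\,\{\omega^2+\alpha(1+\alpha)(\omega^2)'\},\qquad b^2(\phi_b')^2=\frac{b^2}{\alpha^2}\,h'\,(1+\alpha)\Big\{\frac\omega{2(1+\alpha)}+\alpha\omega'\Big\}^2.$$

A divided difference is an average of derivatives. These formulas and Jensen's inequality give $|P_1|+P_2\le C_\varepsilon P_0$ for all triples. Now take a small $\alpha_0$, depending only on $\varepsilon$, and distinguish three cases.

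(a) *$\alpha_*\le\alpha_0$, $\alpha_j\ge e^{-\varepsilon}\alpha_i$ and $\alpha_k\le e^\varepsilon\alpha_i$.* Only $b\ge e^{-2\varepsilon}\alpha_i$ contribute, so $1-C\varepsilon\le\chi_i\chi_j\chi_k\le8$. The formulas give $P_1\ge(1-C\varepsilon-C_\varepsilon\alpha_0)P_0$ and $P_2\le(\frac14+C\varepsilon+C_\varepsilon\alpha_0)P_0$. These imply (16) for small $\alpha_0$.

(b) *$\alpha_*\le\alpha_0$, but (a) fails.* If $\alpha_k>e^\varepsilon\alpha_i$, then (13) gives $P_0\le\alpha_*h(e^{-\varepsilon}\alpha_*)$. Otherwise $\alpha_j<e^{-\varepsilon}\alpha_i$, and (13) gives $P_0\le2\alpha_i^2h(\alpha_i)/\varepsilon$. Either way $P_0e^{1/\alpha_*}\to0$ uniformly as $\alpha_0\to0$. So $P_0+|P_1|+P_2\le\varepsilon e^{-1/\alpha_*}$ for small $\alpha_0$.

(c) *$\alpha_*>\alpha_0$.* Then $P_0\le\alpha_*$, so $P_0+|P_1|+P_2\le C_\varepsilon\alpha_*e^{-1/\alpha_*}$. □

**Lemma 3** *If $u_0>0$, $12u_0t<1$ and $u=u_0/(1-12u_0t)$, then*

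$$E\Delta_{A_t}(u)\le(u/u_0)\,\Delta_\Sigma(u_0).\tag{17}$$

*If $0<\varepsilon<1$, $\delta>0$ and $t\le(1-\varepsilon)/2$, then*

$$E\operatorname{tr}[A_t1(A_t>\delta)]\le C_{\varepsilon,\delta}\,\Delta_\Sigma(1).\tag{18}$$

**Proof:** Along the curve $u'=12u^2$, inequality (11) makes $\Delta_{A_t}(u)/u$ a nonnegative local supermartingale. This gives (17).

For (18), follow this curve from $u_0=1$ until time $\varepsilon/100$, and continue with $u'=(2+\varepsilon)u^2$. Then $u\le3/\varepsilon$ up to time $(1-\varepsilon)/2$. On the second interval, (12) shows that $E\Delta_{A_t}(u)$ grows at most at exponential rate $C_\varepsilon$. So it stays below $C_\varepsilon\Delta_\Sigma(1)$. Finally, $\alpha1(\alpha>\delta)\le e^{u/\delta}\alpha e^{-u/\alpha}$. □

### 6.3 A smooth, strongly log-concave cluster

**Proposition 1** *For $\varepsilon,\eta\in(0,1/2)$ there is a $\lambda_0\in(0,1]$ with the following property. If $\mu=e^{-V}$ with $V$ smooth on $\mathbf R^p$, and*

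$$\Sigma\preceq\lambda_0I,\qquad\eta I\preceq\nabla^2V\preceq\eta^{-1}\Sigma^{-1},$$

*then every label satisfies $B(X;Y)\le(1-\varepsilon)^{-2}H(Y)+C_{\varepsilon,\eta}\Delta_\Sigma(1)$.*

We assume these hypotheses throughout this subsection, with $\lambda_0$ still to be chosen. Write $H=H(Y)$ and $t_0=(1-\varepsilon)/2$.

Call a quantity *negligible*, written $\mathrm{neg}$, if for each $\delta>0$ its modulus is at most $\delta H+C_{\varepsilon,\eta,\delta}\Delta_\Sigma(1)$ once $\lambda_0$ is small enough in terms of $\varepsilon,\eta,\delta$ alone. Call a random vector $\xi$ *small* if $\|\xi\|^2$ is negligible. If $\xi$ is small and $\|\xi'\|^2\le C_\eta H$, then $\|\xi\|\,\|\xi'\|$ is negligible.

Split the integrand in $a_t=\int_0^tA_s\,d\hat W_s$ at the eigenvalue $\delta$. The integral of the lower part satisfies (5) with $v=\delta^2t$. The second moment of the other integral is bounded by (18) and $A\preceq I/\eta$. Thus, however the label is coupled with the process,

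$$E[a_t\mid Y]\ \text{ is small, uniformly in }t\le t_0.\tag{19}$$

Let $\Lambda^*(w)$ be the minimum of $D(\nu\mid\mu)$ over laws $\nu$ with mean $w$. It is attained by an exponential tilt of $\mu$, and $\Lambda^*(w)\ge\eta|w|^2/2$. We write $\nu^\circ$ for $\nu$ translated to have mean zero.

The next lemma shows that a strongly log-concave part of $\mu$ is close to a translate of $\mu$. Applying a Poincaré inequality to the last term of (9) is an idea of Cordero-Erausquin (2017).

**Lemma 4** *If $\nu$ is $\eta$-strongly log-concave, with a smooth density on the interior of its support, then $\mathcal W^2(\nu^\circ,\mu)\le\gamma D(\nu\mid\mu)$, where $\gamma=C\sqrt{\lambda_0}/\eta$.*

**Proof:** Let $J$ be the Jacobian of the Brenier map $\Psi$ from $\mu$ to $\nu$. Chewi & Pooladian (2023; Theorem 5 of the arXiv version) extend Caffarelli's theorem as follows. If the source potential has Hessian at most $Q_1^{-1}$, the target potential has Hessian at least $Q_2^{-1}$, and $Q_1,Q_2$ are commuting positive definite matrices, then $J\preceq Q_1^{-1/2}Q_2^{1/2}$.

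Here this gives $J\preceq\Sigma^{-1/2}/\eta$. So $\Sigma^{1/2}(I+J)\Sigma^{1/2}$ has operator norm at most $2\sqrt{\lambda_0}/\eta$, and so does $(I+J)^{1/2}\Sigma(I+J)^{1/2}$. Apply (6) to each coordinate of $\Psi(x)-x$, and use $(x-1)^2\le2(1+x)(x-1-\log x)$:

$$\mathcal W^2(\nu^\circ,\mu)\le C\,E\operatorname{tr}[\Sigma(J-I)^2]\le\gamma\,E\operatorname{tr}(J-I-\log J).$$

Now use (9) with $\rho=\mu$. □

**Lemma 5** *Let $w=w_Y$ be a vector-valued function of $Y$ with $E\Lambda^*(w)\le H/\eta$. For every coupling of $Y$ with a standard normal vector $G$,*

$$\sqrt{t_0}\,E\langle G,w\rangle\le E\Lambda^*(w)+\mathrm{neg}.$$

**Proof:** Note that $\|w\|^2\le2H/\eta^2$. Take a fresh copy of the localization process, and write $\theta=\theta_{t_0}$ and $W=W_{t_0}$. Couple $Y$ with it so that $(Y,\hat W_{t_0}/\sqrt{t_0})$ has the law of $(Y,G)$. By (19),

$$E\langle\theta,w\rangle=\sqrt{t_0}\,E\langle G,w\rangle+\mathrm{neg}.$$

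It therefore suffices to bound $E\langle\theta,w\rangle$ for the coupling of $\theta$ and $Y$ that maximizes it.

This is an optimal transport problem with a discrete target. In its solution, $P(Y=y\mid\theta)$ is a constant times the indicator of a convex polyhedron; labels with equal $w_y$ share a polyhedron. Draw $Y$ in this way, independently of everything else given $\theta$, and let $\rho_y$ be the law of $X$ given $Y=y$. Then $d\rho_y/d\mu$ is a Gaussian smoothing of such an indicator. It is smooth, positive, log-concave and at most $1/\pi_y$. Its logarithmic gradient at $X$ is

$$z=E[W\mid X,Y].$$

Applying (5) conditionally on $X$ gives $\|z\|^2\le2t_0H$. Also $\bar x=E[X\mid Y]=E[a_{t_0}\mid Y]$ is small by (19).

Let $\nu_y$ be the exponential tilt of $\mu$ with mean $w_y$. Let $\Psi_y$ be the Brenier map from $\rho_y$ to $\nu_y$, and put $v=\Psi_Y(X)-X$. Given $Y=y$, the vector $v$ has mean $w_y-\bar x$ and total variance

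$$\mathcal W^2(\rho_y^\circ,\nu_y^\circ)\le2\gamma\{\log(1/\pi_y)+\Lambda^*(w_y)\},$$

by Lemma 4. Hence $v-w$ is small. Averaging (9) over $y$ now gives

$$E\Lambda^*(w)\ge E\langle z,v\rangle=E\langle W,w\rangle+\mathrm{neg}=E\langle\theta,w\rangle+\mathrm{neg},$$

where the last step uses $\theta=t_0X+W$ and the smallness of $\bar x$. □

**Proof of Proposition 1:** Put $\sigma=(1-\varepsilon)^{-2}$ and $m_y=E[X\mid Y=y]$. Reassign each $x$ to the label that maximizes $2\langle x,m_y\rangle-|m_y|^2+\sigma\log\pi_y$, and update the means and probabilities. Neither step decreases the expectation of this expression, so $B-\sigma H$ does not decrease. We may therefore assume that $Y$ is a function of $X$ with convex cells.

Write $m=m_Y$. The law of $X$ on cell $y$ has relative entropy $\log(1/\pi_y)$. Hence $E\Lambda^*(m)\le H$ and $B(X;Y)=\|m\|^2\le2H/\eta$. For $0<t\le1$ define two functions of $Y$:

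$$d_t=E[a_t\mid Y],\qquad w_t=w_{t,Y},\quad\text{where }\ w_{t,y}=E\,a(t,\theta_t+tm_y).$$

The last expectation is under the unconditional law of $\theta_t$. The map $x\mapsto a(t,tx+W_t)$ is 1-Lipschitz, so Lemma 4 applied to each cell gives

$$\|d_t-w_t\|^2\le\gamma H.\tag{20}$$

*Step 1: the cost of $w_t$.* Fix $y$, and write $w=w_{t,y}$ and $\zeta=tm_y$. The function $h(x)=E[\Lambda_t(\theta_t+x)-\Lambda_t(\theta_t)]$ is convex with Hessian at most $I/t$, and has minimum $h(0)=0$. Since $\nabla h(\zeta)=w$, it follows that $h(\zeta)\ge t|w|^2/2$.

Given $\theta_t$, draw $X'$ from $\mu_{t,\theta_t+\zeta}$. The relative entropy of $(X',\theta_t)$ with respect to $(X,\theta_t)$ is $\langle\zeta,w\rangle-h(\zeta)$. Now condition on the first coordinate instead. We have $EX'=w$ and $E(\theta_t-tX')=-tw$, while $\theta_t-tX$ is $N(0,tI)$ given $X$. So the same relative entropy is at least $\Lambda^*(w)+t|w|^2/2$. Thus $\Lambda^*(w)\le t\langle m_y-w,w\rangle$, and

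$$\frac\eta2\|w_t\|^2\le E\Lambda^*(w_t)\le R_t:=t\,E\langle m-w_t,w_t\rangle\le\frac{\|m\|^2}4.\tag{21}$$

In particular, Lemma 5 applies to $w_t$.

*Step 2: a normal vector correlated with the label.* Let $W'$ be a further independent Brownian motion, and put

$$G=\frac{\hat W_t}{\sqrt{2t}}+\sqrt{\frac t2}\Big\{\int_t^\infty A_s\,d\hat W_s+\int_t^\infty(s^{-2}I-A_s^2)^{1/2}\,dW'_s\Big\}.$$

The total quadratic variation is the deterministic matrix $I$, so $G$ is standard normal. (The completion by $W'$ is as in Eldan & Lehec (2014). Averaging two martingales in this way resembles the decomposition of Lyons & Zheng (1988).) The first integral equals $X-a_t$, and the second has mean zero given $X$ and $W$. Also $\hat W_t=W_t+\int_0^t(X-a_s)\,ds$. Hence

$$E[G\mid Y]=\sqrt{\frac t2}\Big(2m-d_t-\frac1t\int_0^td_s\,ds\Big).\tag{22}$$

*Step 3: $d_t$ is small up to time $t_1=(1-\varepsilon)^2$.* The function $\|d_t\|$ is continuous and vanishes at 0. Choose $t\in(0,t_1]$ to maximize it. By (22) and (20),

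$$E\langle G,w_t\rangle\ge\sqrt{2t}\,\big(E\langle m,w_t\rangle-\|d_t\|\,\|w_t\|\big)=\sqrt{2/t}\,R_t+\mathrm{neg}.$$

Lemma 5 and (21) now give $\sqrt{2t_0/t}\,R_t\le R_t+\mathrm{neg}$. But $2t_0/t\ge1/(1-\varepsilon)$, so $R_t$ is negligible. By (21) and (20), $w_t$ and $d_t$ are small. By the choice of $t$, $d_s$ is small uniformly in $s\le t_1$.

*Step 4.* Apply Lemma 5 to $w=m$, with $G$ constructed at time $t_1$. By (22) and Step 3,

$$(1-\varepsilon)^{3/2}\|m\|^2=\sqrt{2t_0t_1}\,\|m\|^2\le H+\mathrm{neg}.$$

Taking $\lambda_0$ small enough proves the proposition. □

### 6.4 The main results

**Proof of Theorem 1:** Rescale so that $T=1$, and let $\varepsilon<1/2$. The quantity $B(X;Y)$ is additive over orthogonal coordinates. So for any $\lambda>0$, discarding the principal components with variance above $\lambda$ lowers it by at most $e^{1/\lambda}\Delta_\Sigma(1)$. Taking this marginal preserves log-concavity and strong log-concavity.

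Put $t=\varepsilon^2/48$ and $\eta=t/2$. First suppose that $X$ is $t$-strongly log-concave. Discard the components with variance above $\lambda_0$, and replace $X$ by $(X+\sqrt\varepsilon\,\Sigma^{1/2}G)/\sqrt{1+\varepsilon}$, with $G$ independent and standard normal. This keeps the covariance and divides $B$ by $1+\varepsilon$. The new potential is smooth, with Hessian between $(1/t+\varepsilon\lambda_0)^{-1}I$ and $(1+1/\varepsilon)\Sigma^{-1}$. So Proposition 1 applies, and for the original $X$ it gives

$$B(X;Y)\le(1+C\varepsilon)H(Y)+C_\varepsilon\Delta_\Sigma(1).\tag{23}$$

For general $X$, discard the components with variance above 1. Localize until time $t$, with $W$ independent of $(X,Y)$. The posterior is $t$-strongly log-concave, and remains so after dividing $X$ by $\sqrt u$, where $u=1/(1-12t)\le1+\varepsilon$. Apply (23) conditionally on $\theta_t$ and average. Since conditioning reduces entropy, (17) gives

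$$\|E[X-a_t\mid Y,\theta_t]\|^2\le(1+C\varepsilon)H(Y)+C_\varepsilon\Delta_\Sigma(1).\tag{24}$$

It remains to bound $E[a_t\mid Y]$. For $s\le t$ and $1<\alpha\le1/s$,

$$\alpha^2\le C\int_2^{1/(12s)}\alpha e^{-u/\alpha}\,du,$$

because the range of integration contains $[2,2+\alpha/24]$. In that range (17) gives $E\Delta_{A_s}(u)\le2\Delta_\Sigma(u/2)$. As $\lambda_1\le1$,

$$E\operatorname{tr}[A_s^21(A_s>1)]\le C\int_2^\infty\Delta_\Sigma(u/2)\,du\le C\Delta_\Sigma(1).$$

Splitting the integrand of $a_t$ at the eigenvalue 1 and using (5), we get

$$\|E[a_t\mid Y]\|^2\le\varepsilon^2H(Y)+C\Delta_\Sigma(1).\tag{25}$$

Finally, $B(X;Y)$ is at most $1+\varepsilon$ times the left side of (24), plus $1+1/\varepsilon$ times the left side of (25). Renaming $\varepsilon$ gives (1). □

**Proof of Theorem 2:** Write $L=\log k$, $n_0=\lfloor\log_2k\rfloor$ and $\lambda_*=\lambda_{n_0+1}$. Then $\lambda_*L\le\frac32S_k$. The first $n_0$ principal components contribute at most $S_k$ to any between cluster variance.

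*Proof of (2).* Splitting these components of $U$ at zero uses at most $k$ cells and explains $\frac34S_k$. The remaining components satisfy (5) with $v=\lambda_*$, so they contribute at most $2\lambda_*L\le3S_k$.

*Proof of (3).* We may assume $\Phi_k>0$. Apply Theorem 1 to the components $n>n_0$, with $T=(1+\varepsilon)\Phi_k/L$. For these $n$ we have $e^{-T/\lambda_n}\le(n/L)^{-1-\varepsilon}$, so

$$\sum_{n>n_0}\lambda_ne^{-T/\lambda_n}\le\lambda_*\int_0^\infty\min\{1,(x/L)^{-1-\varepsilon}\}\,dx=(1+1/\varepsilon)\lambda_*L.$$

This proves the upper bound, after renaming $\varepsilon$.

For the lower bound, let $n$ attain the maximum in $\Phi_k$. Label $Z$ by the indicators $1(E_j>c)$, $j\le n$, with $c\ge\log2$ chosen so that each indicator has entropy $L/n$. This is possible because $L/n<\log2$. Then $e^{-c}\le L/n\le(c+1)e^{-c}$, and the explained variance is at least

$$n\lambda_nc^2e^{-c}\ge\lambda_nL(c-1)\ge\Phi_k-\lambda_*L.$$

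*Proof of (4).* The means of $k$ clusters span a subspace of dimension less than $k$. Project on this subspace, and use (3) and the interlacing of eigenvalues. This gives $B_X(k)\le(1+\varepsilon)\Phi'_k+C_\varepsilon S_k$, where $\Phi_k'$ is defined like $\Phi_k$ with the further restriction $n<k$ (and is zero if no such $n$ exists). It suffices to show

$$B_Z(k)\ge\frac r{r+1}(\Phi'_k-4\lambda_*L).\tag{26}$$

We may assume $\Phi_k'>4\lambda_*L$. Let $n\le p$ attain the maximum in $\Phi'_k$, so that $\log(n/L)>4$. Put $q=\lfloor n/(2L)\rfloor$ and $s=\lfloor L/\log q\rfloor$. Then $q\ge n/(3L)$, $s\ge r$ and $sq\le n$.

Take $s$ disjoint blocks of $q$ indices from $\{1,\dots,n\}$, and record the position of the largest $E_j$ in each block. This uses $q^s\le k$ cells. The maximum of $q$ standard exponentials has mean at least $\log q$ and is independent of its position. The explained variance is therefore at least

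$$s\lambda_n(\log q-1)^2\ge\lambda_n\,(s\log q)(\log q-2)\ge\frac r{r+1}\,\lambda_nL\,\{\log(n/L)-4\},$$

which gives (26). □

**Proof of Corollary 1:** Here $\Phi_k=L\log(p/L)$ and $S_k=O(L)=o(\Phi_k)$. The first assertion follows from (3), and the bound for $U$ from (5). If $\log k/\log p\to\infty$, then eventually $\Phi'_k=\Phi_k$, and (26) applies with $r\to\infty$. If $k=p^s$, use the block construction with $s$ blocks of size $\lfloor p/s\rfloor$. □
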